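\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Dom}{\operatorname{Dom}(\mathscr{L})}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp diffusion approximation of the variance\\ of MCMC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brosse, Durmus, Meyn, Moulines and Radhakrishnan proved that, for a small step size $\gamma$, the rescaled asymptotic variances of the Unadjusted Langevin (ULA), Metropolis Adjusted Langevin (MALA) and Random Walk Metropolis (RWM) algorithms approach that of the Langevin diffusion. Their theorem requires a smooth potential, a smooth test function and geometric ergodicity of the chain, and its constant is unspecified. We prove the approximation for every test function with a fourth moment, assuming only a gradient-Lipschitz potential and a Poincar\'e inequality for the target. In dimension $d$, the error is of order $\gamma\sqrt d$ for ULA and MALA and $\sqrt{\gamma d}$ for RWM. All three orders are optimal. The error due to a finite sample size $n$ is reduced from $(n\gamma)^{-1/2}$ to $(n\gamma)^{-1}$. For MALA, the result covers step sizes at which the spectral gap of the chain need not be comparable with that of the diffusion.
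\end{abstract}

\section{Introduction}

Consider a probability measure $\pi$ on $\R^d$ with density proportional to $\e^{-U}$. To estimate $\pi(f)=\int f\,\dd\pi$, Markov Chain Monte Carlo (MCMC) methods average $f$ along a Markov chain $(X_k)_{k\ge0}$. Its kernel $R_\gamma$ depends on a step size $\gamma>0$, and its invariant distribution $\pi_\gamma$ is equal or close to $\pi$. The fluctuations of the average are measured by
\begin{equation*}
\sigma^2_{n,\gamma}(f)=\frac1n\,\E_{\pi_\gamma}\Big[\Big(\sum_{k=0}^{n-1}\{f(X_k)-\pi_\gamma(f)\}\Big)^2\Big],
\qquad
\sigma^2_{\infty,\gamma}(f)=\lim_{n\to\infty}\sigma^2_{n,\gamma}(f).
\end{equation*}
These quantities are hard to compute or to optimize. A more tractable model is the Langevin diffusion
\begin{equation}\label{eq:sde}
\dd Y_t=-\nabla U(Y_t)\,\dd t+\sqrt2\,\dd B_t ,
\end{equation}
with semigroup $(P_t)_{t\ge0}$ and generator $\LL=\Delta-\nabla U\cdot\nabla$. With $\tilde f=f-\pi(f)$, its asymptotic variance is
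\begin{equation}\label{eq:var-diff}
\sigma^2_\infty(f)=2\int_0^\infty\pi(\tilde fP_t\tilde f)\,\dd t
=2\sup_{h\in C_c^\infty}\big\{2\pi(\tilde fh)-\pi(|\nabla h|^2)\big\}.
\end{equation}

In \cite{BDM}, control variates $\LL g$ are selected by minimizing $g\mapsto\sigma^2_\infty(f+\LL g)$. The procedure is justified by \cite[Theorem 2]{BDM}, which for ULA, MALA and RWM reads
\begin{equation}\label{eq:old}
\Big|\frac\gamma n\E_x\Big[\Big(\sum_{k=0}^{n-1}\{f(X_k)-\pi_\gamma(f)\}\Big)^2\Big]-\sigma^2_\infty(f)\Big|
\le C'\|f\|_{6,p}^2\Big\{\gamma^a+\frac{V(x)}{(n\gamma)^{1/2}}\Big\}.
\end{equation}
Here $a=1$ for ULA and MALA, and $a=1/2$ for RWM. Both $U$ and $f$ are infinitely differentiable, and $\|f\|_{6,p}$ is a weighted supremum of six derivatives of $f$. The chain is assumed to be $V$-geometrically ergodic, uniformly in $\gamma$. The dependence of $C'$ on $U$ and $d$ is not given. Thus \eqref{eq:old} does not apply to the probability of an event, and it does not say how small $\gamma$ must be in high dimension.

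The purpose of this paper is to remove these restrictions. Suppose that $\nabla U$ is Lipschitz and that $\pi$ satisfies a Poincar\'e inequality, with constants of order one. Our main result is that, for all $f\in L^4(\pi)$,
\begin{equation*}
|\gamma\sigma^2_{n,\gamma}(f)-\sigma^2_\infty(f)|\le C\|\tilde f\|^2_{L^4(\pi)}\Big\{\bar\eta_\gamma+\frac1{n\gamma}\Big\},
\qquad
\bar\eta_\gamma=\begin{cases}\gamma\sqrt d&\text{for ULA and MALA},\\ \sqrt{\gamma d}&\text{for RWM},\end{cases}
\end{equation*}
provided $\bar\eta_\gamma\le c$, where $c$ and $C$ do not depend on $d$. We also show that $\bar\eta_\gamma$ is the exact order of the worst-case error. No ergodicity assumption is made on the chain. When the one in \cite{BDM} holds, the result extends to a deterministic starting point and strengthens \eqref{eq:old}.

Section~\ref{sec:method} describes the method and the related literature. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:proof-main} deduces the main theorem from three propositions, one for each algorithm, which are proved in Section~\ref{sec:algos}. The lower bounds are proved in the Appendix.

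\subsection*{Notation}

The Euclidean norm and scalar product are $|u|$ and $u\cdot v$. For a matrix, $|\cdot|$ is the Frobenius norm. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, $\|\cdot\|=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pi)$. The space $H^1(\pi)$ consists of the functions, or vector fields, that belong to $L^2(\pi)$ together with their weak gradient. The domain of the self-adjoint operator $\LL$ on $L^2(\pi)$ is $\Dom$.

For a Markov kernel $R$ and a function $F(x,y)$, set $R[F](x)=\int F(x,y)R(x,\dd y)$. The measure $\nu_t(\dd x,\dd y)=\pi(\dd x)P_t(x,\dd y)$ is symmetric. For a signed measure $\xi$, let $\|\xi\|_V=\sup_{|f|\le V}|\xi(f)|$. We denote by $Z$ a standard Gaussian vector in $\R^d$, so that
\begin{equation}\label{eq:gauss}
\E[\e^{\theta|Z|^2}]=(1-2\theta)^{-d/2}\le\e^{2\theta d},\qquad 0\le\theta\le1/4 .
\end{equation}
The letters $c,C$ stand for positive universal constants, which may vary between occurrences, and $A\lesssim B$ means $A\le CB$.

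\section{Comparing MCMC methods with the Langevin diffusion}\label{sec:method}

\subsection{Method}

Let $Q_t(x,\cdot)$ be the law of $x-t\nabla U(x)+\sqrt{2t}Z$, and $q_t(x,\cdot)$ its density. The ULA kernel is $R_\gamma=Q_\gamma$. MALA proposes $y\sim Q_\gamma(x,\cdot)$, and RWM proposes $y=x+\sqrt{2\gamma}Z$. They accept with respective probabilities
\[
\alpha(x,y)=1\wedge\frac{\e^{-U(y)}q_\gamma(y,x)}{\e^{-U(x)}q_\gamma(x,y)}
\qquad\text{and}\qquad
\alpha(x,y)=1\wedge\e^{U(x)-U(y)}.
\]
These two chains are reversible with respect to $\pi_\gamma=\pi$. Let $X\sim\pi$, let $X'$ be the proposal from $X$, and write $\alpha=\alpha(X,X')$. The Dirichlet form is
\[
\mathcal E_\gamma(h)=\langle h,(I-R_\gamma)h\rangle=\tfrac12\E[\alpha\{h(X')-h(X)\}^2].
\]
For $f\in L^2(\pi)$, the spectral theorem gives the identity in $[0,\infty]$ (see \cite{KV})
\begin{equation}\label{eq:variational}
\sigma^2_{\infty,\gamma}(f)+\|\tilde f\|^2=2\sup_h\{2\langle\tilde f,h\rangle-\mathcal E_\gamma(h)\}.
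\end{equation}
The supremum may be taken over $L^2(\pi)$ or over $C_c^\infty$.

Each choice of $h$ gives a lower bound on the variance. Upper bounds come from the dual principle, known for electrical networks as Thomson's principle. Suppose that a random variable $J$ satisfies
\begin{equation}\label{eq:flow}
\langle\tilde f,h\rangle=\E[J\{h(X')-h(X)\}]\qquad\text{for all }h\in C_c^\infty .
\end{equation}
Then $\langle\tilde f,h\rangle^2\le2\mathcal E_\gamma(h)\E[J^2/\alpha]$ by the Cauchy--Schwarz inequality, and hence
\begin{equation}\label{eq:thomson}
\sigma^2_{\infty,\gamma}(f)\le4\E[J^2/\alpha].
\end{equation}
To construct $J$ when $\tilde f=-\LL g$, we take a Markov kernel $S$ that maps $C_c^\infty$ into $H^1(\pi)$, and write
\begin{equation}\label{eq:split}
\langle\tilde f,h\rangle=\langle\nabla g,\nabla Sh\rangle-\langle\tilde f,Sh-h\rangle .
\end{equation}
For a suitable $S$, both terms are averages of increments of $h$. No derivative of $f$ appears. Moreover, \eqref{eq:thomson} involves only an average of $1/\alpha$, so rare regions of low acceptance do no harm.

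ULA is not reversible in general and is treated as a perturbation of the diffusion. We show that $Q_\gamma-P_\gamma$ is small relative to $I-P_\gamma$ on $L^2(\pi)$, through a bilinear estimate which is accurate enough to give the correct order for the variance.

\subsection{Comparison with earlier results}

Expansions in $\gamma$ of asymptotic variances and Green--Kubo integrals were obtained in \cite{LMS,FHS,FS,DPZ}. Like \eqref{eq:old}, they concern smooth functions in a fixed dimension. The scaling limits of \cite{RGG,RR} describe single coordinates of product targets as $d\to\infty$.

Bounds with explicit dimension dependence usually control the variance up to a constant factor, see \cite{DM} for ULA and \cite{ALPW} for RWM. For MALA, step sizes of order $d^{-1/2}$, up to logarithms, give fast mixing from a warm start \cite{CLA,WSC}. However, the worst-case spectral gap is $O(\log d/d)$ for every step size \cite{LST}. Qin \cite{Qin} obtains a better gap by randomizing the step size. We keep the step size fixed and do not use a spectral gap. For ULA with a strongly convex, gradient-Lipschitz potential, Pedrotti and Whalley \cite{PW} showed that the Wasserstein bias has order $\gamma\sqrt d$. We find the same order for the variance, without convexity.

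Several ingredients come from earlier work. Andrieu and Power \cite{AP} use the decomposition $h=Sh+(h-Sh)$ behind \eqref{eq:split} to transfer Poincar\'e inequalities from the diffusion to RWM, with a smoothing kernel that favours downhill moves. Their paper is the closest to our treatment of the Metropolis chains. We pair the decomposition with the solution of Poisson's equation and keep its pointwise weights. This preserves the leading constant and also applies to MALA. Our kernel $S$ for RWM is a version of the Barker proposal \cite{LZ}. From \cite{CLA} we take the Girsanov comparison of the MALA proposal with the reversible kernel $P_\gamma$, and the idea of using a cosine perturbation of a Gaussian target for lower bounds.

\section{Explicit bounds for the variance of MCMC algorithms}\label{sec:results}

We use two assumptions on the target.

\begin{assumption}\label{h:lip}
$U$ is continuously differentiable and $|\nabla U(x)-\nabla U(y)|\le L|x-y|$ for all $x,y\in\R^d$.
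\end{assumption}

\begin{assumption}\label{h:poinc}
There is $\CP\ge1/L$ such that $\|\tilde h\|^2\le\CP\|\nabla h\|^2$ for all $h\in H^1(\pi)$.
\end{assumption}

The condition $\CP\ge 1/L$ is harmless, since $\CP$ may be enlarged. Under \Hyp{h:poinc}, for $f\in L^2(\pi)$, the function $\hat f=\int_0^\infty P_t\tilde f\,\dd t$ belongs to $\Dom$ and solves Poisson's equation $\LL\hat f=-\tilde f$. In addition,
\begin{equation}\label{eq:scale}
\sigma^2_\infty(f)=2\|\nabla\hat f\|^2\le2\CP\|\tilde f\|^2 .
\end{equation}
Set $\kappa=L\CP$. Let $\kappa_0=1$ if $U$ is convex, and $\kappa_0=\kappa$ otherwise. Define
\[
\eta_\gamma=\gamma L\sqrt{\kappa d}\ \ \text{(ULA)},\qquad
\eta_\gamma=\gamma L\sqrt{\kappa_0d}\ \ \text{(MALA)},\qquad
\eta_\gamma=\sqrt{\gamma Ld}\ \ \text{(RWM)}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Assume \Hyp{h:lip} and \Hyp{h:poinc}, and let $R_\gamma$ be the ULA, MALA or RWM kernel. Suppose that $\eta_\gamma\le c$. For ULA, suppose also that $\gamma L\kappa\le c$; then $\pi_\gamma$ exists and is unique. For all $f\in L^4(\pi)$ and $n\in\{1,2,\dots\}\cup\{\infty\}$,
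\[
|\gamma\sigma^2_{n,\gamma}(f)-\sigma^2_\infty(f)|\le C\,\CP\|\tilde f\|_4^2\Big\{\eta_\gamma+\frac{\CP}{n\gamma}\Big\}.
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:proof-thm}.\end{proof}

By \eqref{eq:scale}, the prefactor is the natural scale of the variance. The dependence on $\gamma$ and $d$ cannot be improved, even for smooth $U$ and $f$. Recall that $\bar\eta_\gamma=\gamma\sqrt d$ for ULA and MALA, and $\bar\eta_\gamma=\sqrt{\gamma d}$ for RWM.

\begin{theorem}\label{thm:lower}
There are universal constants $c,d_0>0$ such that the following holds for each of the three algorithms. If $d\ge d_0$ and $\bar\eta_\gamma\le c$, there exist a smooth $U$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ and a non-constant polynomial $f$ such that
\[
\gamma\sigma^2_{\infty,\gamma}(f)-\sigma^2_\infty(f)\ge c\,\bar\eta_\gamma\|\tilde f\|_4^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{sec:lower}, which also shows that the order $(n\gamma)^{-1}$ is attained.\end{proof}

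Theorem~\ref{thm:main} bounds the loss incurred by tuning control variates on the diffusion. If $g^\star$ minimizes $\sigma^2_\infty(f+\LL g)$ over a class $\mathcal G\subset\Dom$, then for every $g\in\mathcal G$,
\[
\gamma\sigma^2_{\infty,\gamma}(f+\LL g^\star)\le\gamma\sigma^2_{\infty,\gamma}(f+\LL g)
+C\CP\eta_\gamma\big\{\|\tilde f+\LL g^\star\|_4^2+\|\tilde f+\LL g\|_4^2\big\},
\]
whenever these norms are finite.

To start the chain from a point, we use the following condition, which is contained in assumption H2 of \cite{BDM}.

\begin{assumption}\label{h:ergo}
There are $\bar\gamma,C_0>0$, $\rho\in(0,1)$ and $V:\R^d\to[1,\infty)$ such that each $R_\gamma$, $\gamma\le\bar\gamma$, has a unique invariant distribution $\pi_\gamma$, $\pi(V)+\sup_{\gamma\le\bar\gamma}\pi_\gamma(V)<\infty$, and for all $x,n,t$ and $\gamma\le\bar\gamma$,
\[
\|R_\gamma^n(x,\cdot)-\pi_\gamma\|_V\le C_0\rho^{n\gamma}V(x),\qquad
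\|P_t(x,\cdot)-\pi\|_V\le C_0\rho^tV(x).
\]
\end{assumption}

\begin{corollary}\label{cor:point}
Assume \Hyp{h:lip} and \Hyp{h:ergo}. Then \Hyp{h:poinc} holds. Let $a=1$ for ULA and MALA, and $a=1/2$ for RWM. There is $C'<\infty$ such that for all measurable $f$ with $|f|\le V^{1/4}$, all $\gamma\le\bar\gamma$, $x\in\R^d$ and $n\ge1$,
\[
\Big|\frac\gamma n\E_x\Big[\Big(\sum_{k=0}^{n-1}\{f(X_k)-\pi_\gamma(f)\}\Big)^2\Big]-\sigma^2_\infty(f)\Big|
\le C'\Big\{\gamma^a+\frac{V(x)}{1+n\gamma}\Big\}.
\]
\end{corollary}
\begin{proof}See Section~\ref{sec:proof-cor}.\end{proof}

\begin{remark}
In \cite{BDM}, $V$ grows at least exponentially. After rescaling, Corollary~\ref{cor:point} therefore covers every measurable $f$ of polynomial growth, and it implies \eqref{eq:old}. Its constant depends on those in \Hyp{h:ergo}. Note that \cite[Theorem 2]{BDM} is formulated for an abstract family of kernels, whereas we treat the three algorithms to which it is applied there. We do not claim that the dependence on $\kappa$ in Theorem~\ref{thm:main} is optimal.
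\end{remark}

Theorem~\ref{thm:main} rests on the next three propositions. For ULA, the first two assertions below are auxiliary and the third is the variance estimate.

\begin{proposition}\label{prop:ula}
Consider ULA. Assume \Hyp{h:lip}, \Hyp{h:poinc} and $\max(\eta_\gamma,\gamma L\kappa)\le c$.
\begin{enumerate}
\item[(i)] There is a unique invariant distribution $\pi_\gamma$, and $\|\dd\pi_\gamma/\dd\pi-1\|\lesssim\eta_\gamma$.
\item[(ii)] There is a linear operator $\mathcal R$ on $L^4(\pi)$ such that $(I-Q_\gamma)\mathcal Rf=f-\pi_\gamma(f)$, $\pi_\gamma(\mathcal Rf)=0$ and $\|\mathcal Rf\|_4\lesssim\gamma^{-1}\CP\|f\|_4$.
\item[(iii)] For all $f\in L^4(\pi)$, $|\gamma\sigma^2_{\infty,\gamma}(f)-\sigma^2_\infty(f)|\lesssim\CP\eta_\gamma\|\tilde f\|_4^2$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{sec:ula}.\end{proof}

For MALA, any moment of order larger than two suffices.

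\begin{proposition}\label{prop:mala}
Consider MALA. Assume \Hyp{h:lip} and let $p\in(2,3]$. There are $c_p,C_p>0$, depending only on $p$, such that if $\gamma L\sqrt d\le c_p$, $g\in\Dom$ and $\LL g,\nabla g\in L^p(\pi)$, then
\begin{equation}\label{eq:mala}
|\gamma\sigma^2_{\infty,\gamma}(\LL g)-\sigma^2_\infty(\LL g)|\le C_p\big\{\gamma L\sqrt d\,\|\nabla g\|_p^2+\gamma\|\LL g\|_p^2\big\}.
\end{equation}
If \Hyp{h:poinc} also holds, then $|\gamma\sigma^2_{\infty,\gamma}(f)-\sigma^2_\infty(f)|\le C_p\CP\eta_\gamma\|\tilde f\|_p^2$ for all $f\in L^p(\pi)$.
\end{proposition}
\begin{proof}See Section~\ref{sec:mala}.\end{proof}

\begin{remark}
For convex $U$ and $\gamma=c_p/(L\sqrt d)$, we get $\sigma^2_{\infty,\gamma}(f)\le C'_p\kappa\sqrt d\,\|\tilde f\|_p^2$, with $C'_p$ depending only on $p$. This is false for $p=2$. Indeed, it would give a relaxation time $O(\kappa\sqrt d)$, while \cite{LST} construct, for every step size, a strongly log-concave target of condition number $\kappa$ with relaxation time $\Omega(\kappa d/\log d)$.
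\end{remark}

For RWM, the comparison holds on all of $L^2(\pi)$ and needs no Poincar\'e inequality.

\begin{proposition}\label{prop:rwm}
Consider RWM. Assume \Hyp{h:lip} and $\eta_\gamma\le c$, and let $f\in L^2(\pi)$. Then $\sigma_{\infty,\gamma}(f)$ is finite if and only if $\sigma_\infty(f)$ is finite, and in that case
\[
|\sqrt\gamma\,\sigma_{\infty,\gamma}(f)-\sigma_\infty(f)|\lesssim\sqrt{\gamma Ld}\,\sigma_\infty(f)+\sqrt\gamma\,\|\tilde f\| .
\]
\end{proposition}
\begin{proof}See Section~\ref{sec:rwm}.\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:point}}\label{sec:proof-main}

We first record an elementary identity.

\begin{lemma}\label{lem:finite}
Suppose that $f_0=f-\pi_\gamma(f)=(I-R_\gamma)G$ with $G\in L^2(\pi_\gamma)$. Then $\sigma^2_{\infty,\gamma}(f)=2\pi_\gamma(f_0G)-\pi_\gamma(f_0^2)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $G=(I-R_\gamma)w$ with $w\in L^2(\pi_\gamma)$. In this case
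$n|\sigma^2_{n,\gamma}(f)-\sigma^2_{\infty,\gamma}(f)|\le4\{\pi_\gamma(f_0^2)\pi_\gamma(w^2)\}^{1/2}$.
\item[(ii)] $R_\gamma$ is reversible. In this case $n|\sigma^2_{n,\gamma}(f)-\sigma^2_{\infty,\gamma}(f)|\le4\pi_\gamma(G^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $n\sigma^2_{n,\gamma}(f)=\pi_\gamma(f_0F_n(R_\gamma)f_0)$, where $F_n(z)=n+2\sum_{s=1}^{n-1}(n-s)z^s$ satisfies
\begin{equation}\label{eq:fejer}
(1-z)^2F_n(z)=n(1-z^2)-2z(1-z^n).
\end{equation}
The first term contributes $n\pi_\gamma(f_0(I+R_\gamma)G)=n\pi_\gamma(f_0(2G-f_0))$. The second contributes $-2\pi_\gamma(f_0R_\gamma(I-R_\gamma^n)w)$ in case (i), and $-2\pi_\gamma(GR_\gamma(I-R_\gamma^n)G)$ in case (ii). Since $R_\gamma$ is a contraction of $L^2(\pi_\gamma)$, the claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-thm}

We may assume that $\pi(f)=0$ and $\|f\|_4=1$.

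For ULA, the case $n=\infty$ is Proposition~\ref{prop:ula}(iii). By Proposition~\ref{prop:ula}(i), $\pi_\gamma(u^2)\lesssim\|u\|_4^2$ for all $u$. The case of finite $n$ then follows from Lemma~\ref{lem:finite}(i) with $w=\mathcal R^2f$.

For MALA and RWM, we have for all $u\in L^{5/2}(\pi)$
\begin{equation}\label{eq:infty}
|\gamma\sigma^2_{\infty,\gamma}(u)-\sigma^2_\infty(u)|\lesssim\CP\eta_\gamma\|\tilde u\|_{5/2}^2 .
\end{equation}
For MALA this is Proposition~\ref{prop:mala}. For RWM it follows from Proposition~\ref{prop:rwm}, \eqref{eq:scale} and $\gamma\le\CP\eta_\gamma^2$. This settles the case $n=\infty$.

For finite $n$, we bound the solution of the discrete Poisson equation by a Nash-type argument, as in \cite{Lig}. Note that $\gamma\le\CP$. By \eqref{eq:infty}, \eqref{eq:scale} and \eqref{eq:variational}, there is $M\lesssim\CP/\gamma$ such that $\langle\tilde u,h\rangle^2\le M\|u\|_{5/2}^2\mathcal E_\gamma(h)$ for all $u\in L^{5/2}(\pi)$ and $h\in L^2(\pi)$. By duality,
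\[
\|\tilde h\|_{5/3}^2\le M\mathcal E_\gamma(h).
\]
Let $h_s=\e^{-s(I-R_\gamma)}f$ and $\phi(s)=\|h_s\|^2$. Then $\pi(h_s)=0$ and $\|h_s\|_4\le1$. H\"older's inequality gives $\|h_s\|\le\|h_s\|_{5/3}^{5/7}\|h_s\|_4^{2/7}$. Therefore
\[
\phi'(s)=-2\mathcal E_\gamma(h_s)\le-\frac2M\phi(s)^{7/5},
\qquad\text{so that}\qquad
\phi(s)\le\Big(1+\frac{4s}{5M}\Big)^{-5/2}.
\]
Hence $G=\int_0^\infty h_s\,\dd s$ converges in $L^2(\pi)$, with $\|G\|\le5M$ and $(I-R_\gamma)G=f$. Lemma~\ref{lem:finite}(ii) gives $\gamma|\sigma^2_{n,\gamma}(f)-\sigma^2_{\infty,\gamma}(f)|\lesssim\CP^2/(n\gamma)$. \qed

\subsection{Proof of Corollary~\ref{cor:point}}\label{sec:proof-cor}

For bounded $h$ with $\pi(h)=0$, \Hyp{h:ergo} gives $\langle h,P_th\rangle\le C_0\pi(V)\|h\|_\infty^2\rho^t$. The spectral measure of $h$ for $-\LL$ is thus supported in $[\log(1/\rho),\infty)$. By density, \Hyp{h:poinc} holds.

Below, $C'$ does not depend on $f,\gamma,x,n$. Let $f_0=f-\pi_\gamma(f)$ and $u_s=f_0R_\gamma^sf_0$. For probability measures $\xi,\xi'$ we have $\|\xi-\xi'\|_{V^{1/2}}^2\le2\|\xi-\xi'\|_V$, so $|u_s|\le C'\rho^{s\gamma/2}V$. With $b_0=1$ and $b_s=2$ for $s\ge1$,
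\[
\Sigma_n:=\E_x\Big[\Big(\sum_{k=0}^{n-1}f_0(X_k)\Big)^2\Big]=\sum_{k+s<n}b_sR_\gamma^ku_s(x),
\qquad
\sigma^2_{\infty,\gamma}(f)=\sum_{s\ge0}b_s\pi_\gamma(u_s)\le\frac{C'}\gamma .
\]
Applying \Hyp{h:ergo} to $u_s$, we get
\[
|\Sigma_n-n\sigma^2_{\infty,\gamma}(f)|\le C'V(x)\sum_{k,s\ge0}\rho^{k\gamma+s\gamma/2}+C'\sum_{s\ge0}s\rho^{s\gamma/2}\le\frac{C'V(x)}{\gamma^2}.
\]
We also have $\Sigma_n\le C'n^2V(x)$, which we use when $n\gamma\le1$. Altogether,
\[
|\gamma\Sigma_n/n-\gamma\sigma^2_{\infty,\gamma}(f)|\le C'V(x)/(1+n\gamma).
\]
It remains to check that $|\gamma\sigma^2_{\infty,\gamma}(f)-\sigma^2_\infty(f)|\le C'\gamma^a$. For small $\gamma$ this is Theorem~\ref{thm:main}, since $\|f\|_4^4\le\pi(V)$. For $\gamma$ bounded away from zero, it holds because both terms are at most $C'$. \qed

\section{Variance estimates for the ULA, MALA and RWM algorithms}\label{sec:algos}

Assumption \Hyp{h:lip} is in force throughout this section. We use two classical facts. First, $C_c^\infty$ is a core for $\LL$, because the density of $\pi$ is positive and locally Lipschitz \cite{Wie}. It is also dense in $H^1(\pi)$. Second, let $L_0=0$ if $U$ is convex and $L_0=L$ otherwise. For bounded Lipschitz $h$,
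\begin{equation}\label{eq:local}
\frac{|\nabla P_th|^2}{L_0+1/(2t)}\le P_t(h^2)-(P_th)^2\le2t\,\e^{2L_0t}\operatorname{Lip}(h)^2 .
\end{equation}
For smooth $U$, this follows from \cite[Theorem 4.7.2]{BGL}. The general case follows by mollifying $U$, which preserves the Hessian bounds and changes the solutions of \eqref{eq:sde} on $[0,t]$ by a uniformly small amount. By approximation, the first inequality extends to $h\in L^2(\pi)$ and the second to all Lipschitz $h$.

Define $\|v\|_H=\|\nabla v\|+\sqrt L\|v\|$ and
\[
\mathcal D_t(g)^2=\nu_t(|g(y)-g(x)|^2)=2\langle g,(I-P_t)g\rangle .
\]
By the spectral theorem, $\mathcal D_t(g)$ is non-decreasing in $t$ and $\mathcal D_t(g)^2\le2\min(\|g\|^2,t\|\nabla g\|^2)$. We also write $\delta=\delta(x,y)=\nabla U(y)-\nabla U(x)$.

The first lemma collects known inequalities; for the last one, see \cite{Neg}.

\begin{lemma}\label{lem:basic}
For $v\in H^1(\pi)$, $g\in\Dom$ and $0\le\theta L\le1/4$,
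\begin{align}
\big\||\nabla U||v|\big\|&\le2\|\nabla v\|+\sqrt{2Ld}\,\|v\|\le2\sqrt d\,\|v\|_H,\label{eq:hardy}\\
\|\nabla^2g\|&\le\|\LL g\|+\sqrt L\|\nabla g\|,\label{eq:bochner}\\
\pi(\e^{\theta|\nabla U|^2})&\le\e^{2\theta Ld}.\label{eq:score}
\end{align}
\end{lemma}
\begin{proof}
By density, we may take $v$ and $g$ smooth with compact support. Integration by parts gives
\[
\pi(|\nabla U|^2|v|^2)=\pi(|v|^2\Delta U+\nabla U\cdot\nabla|v|^2)\le Ld\|v\|^2+\tfrac12\pi(|\nabla U|^2|v|^2)+2\|\nabla v\|^2,
\]
which proves \eqref{eq:hardy}. Bochner's identity $\|\LL g\|^2=\|\nabla^2g\|^2+\pi(\nabla g\cdot\nabla^2U\nabla g)$ proves \eqref{eq:bochner}. Finally, $U(x-b)\le U(x)-b\cdot\nabla U(x)+L|b|^2/2$ implies $\pi(\e^{b\cdot\nabla U})\le\e^{L|b|^2/2}$ for all $b\in\R^d$. Take $b=\sqrt{2\theta}Z$, average over $Z$, and use \eqref{eq:gauss}.
\end{proof}

\begin{lemma}\label{lem:girsanov}
Let $\epsilon=tL\sqrt d\le1/9$. The measures $Q_t(x,\cdot)$ and $P_t(x,\cdot)$ are equivalent. Let $m_t(x,\cdot)=\dd Q_t(x,\cdot)/\dd P_t(x,\cdot)$ and $\zeta=|\log m_t(x,y)|+|\log m_t(y,x)|$.
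\begin{enumerate}
\item[(i)] If $|r|\ge1$ and $9|r|tL\le1$, then $P_t[m_t^r]\le\exp\{20r^2t^2L^2(d+t|\nabla U|^2)\}$.
\item[(ii)] If $q\ge1$ and $36(q+1)\epsilon\le1$, then $\nu_t(\e^\zeta(\e^\zeta-1)^q)\le3(36q\epsilon)^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\bar X_s=x-s\nabla U(x)+\sqrt2B_s$ and $N_t=-2^{-1/2}\int_0^t\delta(x,\bar X_s)\cdot\dd B_s$. The quadratic variation of $N$ satisfies
\[
[N]_t\le\tfrac13L^2t^3|\nabla U(x)|^2+2L^2\int_0^t|B_s|^2\dd s .
\]
By Jensen's inequality, $\E\exp(\lambda\int_0^t|B_s|^2\dd s)\le\E\exp(\lambda t^2|Z|^2)$ for $\lambda\ge0$. Since $20r^2t^2L^2\le1/4$, \eqref{eq:gauss} yields
\begin{equation}\label{eq:novikov}
\E\exp(10r^2[N]_t)\le\exp\{40r^2t^2L^2(d+t|\nabla U(x)|^2)\}.
\end{equation}
In particular, Novikov's condition holds. Under the probability with density $D=\exp(N_t-[N]_t/2)$, the process $\bar X$ solves \eqref{eq:sde}. Hence the two measures are equivalent, and $1/m_t(x,\bar X_t)=\E[D\mid\bar X_t]$.

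Set $b=1-r$. The map $u\mapsto u^b$ is convex on $(0,\infty)$. By the Jensen and Cauchy--Schwarz inequalities,
\[
P_t[m_t^r](x)\le\E[D^b]=\E\big[\e^{bN_t-b^2[N]_t}\e^{(b^2-b/2)[N]_t}\big]\le\big(\E\,\e^{(2b^2-b)[N]_t}\big)^{1/2}.
\]
As $2b^2-b\le10r^2$, the claim follows from \eqref{eq:novikov}.

(ii) Integrating (i) with \eqref{eq:score} gives $\nu_t(m_t^r)\le\e^{25r^2\epsilon^2}$. The choices $r=\pm1/(9\epsilon)$ are admissible and give $\nu_t(\e^{|\log m_t|/(9\epsilon)})\le3$. By the symmetry of $\nu_t$ and the Cauchy--Schwarz inequality, $\nu_t(\e^{\zeta/(18\epsilon)})\le3$. It remains to note that
\[
\e^\zeta(\e^\zeta-1)^q\le\zeta^q\e^{(q+1)\zeta}\le(36q\epsilon)^q\e^{\zeta/(18\epsilon)}. \qedhere
\]
\end{proof}

\subsection{The ULA algorithm}\label{sec:ula}

For a vector field $v$, define $T_tv=Q_t[\delta\cdot v(y)]$. This operator measures the error made by freezing the drift. The point of the next lemma is that the first term in \eqref{eq:T2} carries no power of $d$.

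\begin{lemma}\label{lem:T}
Let $tL\sqrt d\le1/27$. The norm of $Q_t$ on $L^2(\pi)$ is at most $C\e^{tLd}$, and
\begin{equation}\label{eq:T1}
\|T_tv\|\lesssim L\sqrt{td}\,\|v\|.
\end{equation}
Moreover, for $g\in L^2(\pi)$ and $v\in H^1(\pi)$,
\begin{equation}\label{eq:T2}
|\langle g,T_tv\rangle|\lesssim L\sqrt t\,\mathcal D_t(g)\|v\|+Lt\sqrt d\,\|g\|\|v\|_H .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathsf G=\{t|\nabla U|^2\le d\}$ and $\omega=(2td+t^2|\nabla U|^2)^{1/2}$.

\emph{Step 1: preliminary bounds.}
Drive $Y$ and $\bar X$ from $x$ with the same Brownian motion. Then $|Y_s-\bar X_s|\le L\int_0^s|Y_r-x|\dd r$, and $\E|\bar X_s-x|^2\le\omega(x)^2$ for $s\le t$. Gr\"onwall's lemma gives $\E|Y_s-x|^2\le4\omega(x)^2$. Hence
\begin{equation}\label{eq:coupling}
P_t[|\delta|^2]\le4L^2\omega^2,\qquad|Q_t[\delta]-P_t[\delta]|\le2tL^2\omega .
\end{equation}
On $\mathsf G$, Lemma~\ref{lem:girsanov}(i) gives
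\[
P_t[m_t^2|\delta|^2]=Q_t[m_t|\delta|^2]\le P_t[m_t^3]^{1/2}Q_t[|\delta|^4]^{1/2}\lesssim L^2td .
\]
By the Cauchy--Schwarz inequality, for any function $F(x,y)$,
\begin{equation}\label{eq:good}
\big\|\one_{\mathsf G}\,Q_t[|\delta||F|]\big\|\lesssim L\sqrt{td}\;\nu_t(|F|^2)^{1/2}.
\end{equation}

To treat $\mathsf G^c$, let $\varphi$ be the density of $\sqrt{2t}Z$, and let $w=y-x$. Expanding the square in $q_t$ and using \Hyp{h:lip}, we find
\[
\e^{\{U(y)-U(x)\}/2}q_t(x,y)\le\e^{-t|\nabla U(x)|^2/4}\,\varphi(w)\,\e^{L|w|^2/4}.
\]
The left-hand side is the kernel of $Q_t$ after the isometry from $L^2(\pi)$ to $L^2(\dd x)$. For $j\in\{0,1,2\}$, \eqref{eq:gauss} gives $\int|w|^j\varphi(w)\e^{L|w|^2/4}\dd w\lesssim(td)^{j/2}\e^{tLd}$. Young's convolution inequality with $j=0$ proves the bound on $Q_t$. On $\mathsf G^c$ we gain a factor $\e^{-d/4}$, and $d^{j/2}\e^{tLd-d/4}\lesssim1$. Since $|\delta|\le L|w|$, we obtain for $h\in L^2(\pi)$
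\begin{equation}\label{eq:bad}
\big\|\one_{\mathsf G^c}\,Q_t[|\delta|^j|h(y)|]\big\|\lesssim(L\sqrt t)^j\|h\|,\qquad j=1,2 .
\end{equation}
Together, \eqref{eq:good} and \eqref{eq:bad} prove \eqref{eq:T1}.

\emph{Step 2: reduction to a multiplication operator.}
Set $\bar\delta=P_t[\delta]$ and $u=\bar\delta\cdot v$. By \eqref{eq:coupling} and \eqref{eq:hardy}, $\delta\cdot v(x)\in L^2(\nu_t)$ and $u\in L^2(\pi)$. We claim that
\begin{equation}\label{eq:Tu}
\|T_tv-u\|\lesssim Lt\sqrt d\,\|v\|_H .
\end{equation}
On $\mathsf G$, write $T_tv-u=(Q_t[\delta]-\bar\delta)\cdot v+Q_t[\delta\cdot\{v(y)-v(x)\}]$. By \eqref{eq:coupling} and \eqref{eq:good},
\[
\|\one_{\mathsf G}(T_tv-u)\|\lesssim tL^2\sqrt{td}\,\|v\|+L\sqrt{td}\,\mathcal D_t(v)\lesssim Lt\sqrt d\,\|v\|_H .
\]
For $x\in\mathsf G^c$ we have $|u|\lesssim Lt|\nabla U||v|$, and also $1\le\sqrt t(|\nabla U(y)|+|\delta|)$. Inserting the latter factor in $T_tv$ and using \eqref{eq:bad},
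\[
\|\one_{\mathsf G^c}u\|+\|\one_{\mathsf G^c}T_tv\|\lesssim Lt\big\||\nabla U||v|\big\|+L^2t^{3/2}\|v\| .
\]
Now \eqref{eq:Tu} follows from \eqref{eq:hardy}.

\emph{Step 3: cancellation by reversibility.}
Let $\Gamma=P_t[\delta\cdot\{v(y)-v(x)\}]$. By \eqref{eq:coupling} and the symmetry of $\nu_t$,
\begin{align*}
\|\Gamma\|^2&\le4L^2\nu_t\big(\omega(x)^2|v(y)-v(x)|^2\big)\\
&\lesssim L^2td\,\mathcal D_t(v)^2+L^2t^2\pi\big(|v|^2\{|\nabla U|^2+P_t|\nabla U|^2\}\big).
\end{align*}
Also by \eqref{eq:coupling}, $P_t|\nabla U|^2\lesssim|\nabla U|^2+Ld$. With \eqref{eq:hardy}, this gives $\|\Gamma\|\lesssim Lt\sqrt d\,\|v\|_H$.

We compute $\nu_t(g(y)\,\delta\cdot v(x))$ in two ways. Exchanging $x$ and $y$ changes the sign of $\delta$, so this quantity equals $-\langle g,u+\Gamma\rangle$. Since $\delta-\bar\delta(x)$ is centred given $x$, it also equals $\langle P_tg,u\rangle+\Xi$, where
\[
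\Xi=\nu_t\big(\{g(y)-g(x)\}\{\delta-\bar\delta(x)\}\cdot v(x)\big).
\]
For fixed $x$, the function $y\mapsto\nabla U(y)\cdot v(x)$ is $L|v(x)|$-Lipschitz. Thus \eqref{eq:local} gives $|\Xi|\lesssim L\sqrt t\,\mathcal D_t(g)\|v\|$, and
\[
|\langle(I+P_t)g,u\rangle|=|\Xi+\langle g,\Gamma\rangle|\lesssim L\sqrt t\,\mathcal D_t(g)\|v\|+Lt\sqrt d\,\|g\|\|v\|_H .
\]
Replace $g$ by $(I+P_t)^{-1}g$. As $P_t$ is positive semidefinite, this increases neither $\|g\|$ nor $\mathcal D_t(g)$. Combining the result with \eqref{eq:Tu} proves \eqref{eq:T2}.
\end{proof}

From now on, let $A=I-P_\gamma$ and $K=Q_\gamma-P_\gamma$, so that $I-Q_\gamma=A-K$.

\begin{lemma}\label{lem:K}
Assume \Hyp{h:poinc} and $\gamma L\sqrt d\le1/27$. For all $g,h\in L^2(\pi)$,
\[
|\langle g,Kh\rangle|\lesssim\big\{\sqrt{\gamma L\kappa}\,\mathcal D_\gamma(g)+\eta_\gamma\|g\|\big\}\|Ah\| .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:T}, the operators $Q_t$ and $T_t$ are bounded on $L^2(\pi)$, uniformly in $t\in[0,\gamma]$. They are strongly continuous in $t$, by dominated convergence for bounded continuous arguments and then by density. It\^o's formula for $\bar X$ gives
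\[
Q_th-h=\int_0^t(Q_s\LL h+T_s\nabla h)\,\dd s
\]
for $h\in C_c^\infty$, and hence for $h\in\Dom$. Differentiating $t\mapsto Q_tP_{\gamma-t}h$, we obtain
\begin{equation}\label{eq:duhamel}
Kh=\int_0^\gamma T_t\nabla P_{\gamma-t}h\,\dd t,\qquad h\in\Dom .
\end{equation}
Since $\|\nabla P_sh\|\le s^{-1/2}\|h\|$, \eqref{eq:T1} and density give
\begin{equation}\label{eq:K1}
\|Kh\|\lesssim\gamma L\sqrt d\,\|h\|,\qquad h\in L^2(\pi).
\end{equation}
For $h\in\Dom$, \Hyp{h:poinc} and \eqref{eq:bochner} give $\|\nabla P_sh\|\le\sqrt{\CP}\|\LL h\|$ and $\|\nabla P_sh\|_H\le3\sqrt\kappa\|\LL h\|$. By \eqref{eq:T2} and \eqref{eq:duhamel},
\begin{equation}\label{eq:K2}
|\langle g,Kh\rangle|\lesssim\big\{\sqrt{\gamma L\kappa}\,\mathcal D_\gamma(g)+\eta_\gamma\|g\|\big\}\,\gamma\|\LL h\| .
\end{equation}
For general $h$, write $h=Ah+P_\gamma h$. Apply \eqref{eq:K1} to $Ah$ and \eqref{eq:K2} to $P_\gamma h$. The inequality $s\e^{-s}\le1-\e^{-s}$ gives $\gamma\|\LL P_\gamma h\|\le\|Ah\|$, and the lemma follows.
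\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ula}]
For $c$ small enough, Lemma~\ref{lem:K}, with arbitrary $g$ and with $g=1$, gives
\begin{equation}\label{eq:relative}
\|Kh\|\le\tfrac12\|Ah\|,\qquad|\pi(Kh)|\lesssim\eta_\gamma\|Ah\| .
\end{equation}
Let $\Pi h=\tilde h$. On the space of centred functions, $A$ is invertible and $\|A^{-1}\|\le(1-\e^{-\gamma/\CP})^{-1}\le2\CP/\gamma$. On the same space, $\|\Pi KA^{-1}\|\le1/2$. For $f\in L^2(\pi)$, define
\[
\mathcal R_0f=A^{-1}(I-\Pi KA^{-1})^{-1}\tilde f,\qquad\ell(f)=\pi(f)+\pi(K\mathcal R_0f).
\]
Then
\begin{equation}\label{eq:R0}
(I-Q_\gamma)\mathcal R_0f=f-\ell(f),\qquad\|A\mathcal R_0f\|\le2\|\tilde f\| .
\end{equation}

(i) By \eqref{eq:relative} and \eqref{eq:R0}, $\ell(f)=\pi(\psi f)$ for some $\psi$ with $\pi(\psi)=1$ and $\|\psi-1\|\lesssim\eta_\gamma$.

Suppose that $(I-Q_\gamma)h$ is constant. Then $Ah=\Pi Kh$, so $Ah=0$ by \eqref{eq:relative}. Thus $h$ is constant and $(I-Q_\gamma)h=0$. Applying this to $h=\mathcal R_0(I-Q_\gamma)u-u$ shows that $\ell((I-Q_\gamma)u)=0$ for all $u\in L^2(\pi)$. Hence the signed measure $\psi\,\dd\pi$ is invariant.

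The positive and negative parts of a finite invariant signed measure are invariant. Since $q_\gamma>0$, each of them is either zero or equivalent to Lebesgue measure. They are mutually singular, so one of them vanishes. It follows that $\pi_\gamma=\psi\,\dd\pi$ is a probability measure equivalent to $\pi$. The same argument, applied to a difference of invariant distributions, gives uniqueness.

(ii) Set $\mathcal Rf=\mathcal R_0f-\pi_\gamma(\mathcal R_0f)$. We may assume that $\|\psi\|\le2$, so the norm of $\mathcal R$ on $L^2(\pi)$ is at most $M=12\CP/\gamma$. Let $\lambda=1/(9M)$ and $\mathcal S=\lambda\mathcal R(I+\lambda\mathcal R)^{-1}$. The norm of $\mathcal S$ on $L^2(\pi)$ is at most $1/8$.

The function $u=\mathcal Sf$ satisfies $u=\lambda\mathcal R(f-u)$. Hence $\pi_\gamma(u)=0$ and $(1+\lambda)u=Q_\gamma u+\lambda\{f-\pi_\gamma(f)\}$. Since $u\in L^1(\pi_\gamma)$ and $Q_\gamma$ is a contraction of this space,
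\[
u=\lambda\sum_{k\ge0}(1+\lambda)^{-k-1}Q_\gamma^k\{f-\pi_\gamma(f)\}.
\]
So the norm of $\mathcal S$ on $L^\infty(\pi)$ is at most $2$. By the Riesz--Thorin theorem, its norm on $L^4(\pi)$ is at most $1/2$. As $\lambda\mathcal R=\sum_{k\ge1}\mathcal S^k$, we conclude that $\|\mathcal Rf\|_4\le9M\|f\|_4$.

(iii) Assume that $\pi(f)=0$ and $\|f\|_4=1$. Set $G=\gamma\mathcal Rf$ and $g=\gamma A^{-1}f$. Since $L^4(\pi)\subset L^2(\pi_\gamma)$, Lemma~\ref{lem:finite}(i) applies with $w=\mathcal R^2f$. As $\pi_\gamma(G)=0$, it gives
\[
\gamma\sigma^2_{\infty,\gamma}(f)=2\pi_\gamma(fG)-\gamma\operatorname{Var}_{\pi_\gamma}(f).
\]
The last term is $O(\gamma)$, and $\gamma\le\CP\eta_\gamma$. We compare $\pi_\gamma(fG)$ with $\langle f,\hat f\rangle=\sigma^2_\infty(f)/2$ in three steps. First, by (i) and (ii),
\[
|\pi_\gamma(fG)-\langle f,G\rangle|\le\|\psi-1\|\,\|f\|_4\|G\|_4\lesssim\CP\eta_\gamma .
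\]
Second, $AG=\gamma\{f-\pi_\gamma(f)\}+KG$ and $\pi(g)=0$, so
\[
\langle f,G\rangle=\gamma^{-1}\langle g,AG\rangle=\langle f,g\rangle+\gamma^{-1}\langle g,KG\rangle .
\]
Here $\|AG\|\le2\gamma$, $\|g\|\le2\CP$ and $\mathcal D_\gamma(g)^2=2\gamma\langle f,g\rangle\le4\gamma\CP$. By Lemma~\ref{lem:K},
\[
\gamma^{-1}|\langle g,KG\rangle|\lesssim\gamma L\CP+\CP\eta_\gamma\lesssim\CP\eta_\gamma .
\]
Third, $0\le(1-\e^{-s})^{-1}-s^{-1}\le1$ for $s>0$, so $0\le\langle f,g\rangle-\langle f,\hat f\rangle\le\gamma$. Adding the three bounds proves (iii).
\end{proof}

\subsection{The MALA algorithm}\label{sec:mala}

\begin{lemma}\label{lem:grad}
Assume \Hyp{h:poinc}. For $p\in[2,3]$ and $f\in L^p(\pi)$, $\|\nabla\hat f\|_p^2\lesssim\CP\sqrt{\kappa_0}\,\|\tilde f\|_p^2$.
\end{lemma}
\begin{proof}
Interpolation between $L^2(\pi)$ and $L^\infty(\pi)$ gives $\|P_t\tilde f\|_6\le2\e^{-t/(3\CP)}\|f\|_6$. By \eqref{eq:local} at time $t/2$, $\|\nabla P_t\tilde f\|_6\le(L_0+1/t)^{1/2}\|P_{t/2}\tilde f\|_6$. Integrating in $t$, we get $\|\nabla\hat f\|_6\lesssim\sqrt{\CP\kappa_0}\|f\|_6$. By \eqref{eq:scale}, $\|\nabla\hat f\|\le\sqrt{\CP}\|f\|$. Apply the Riesz--Thorin theorem, for Hilbert-valued functions, to $f\mapsto\nabla\hat f$. For $p\le3$, the weight of the $L^6$ endpoint is at most $1/2$. Finally, replace $f$ by $\tilde f$.
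\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mala}]
Let $f=-\LL g$ and $v=\nabla g$, so that $\sigma^2_\infty(f)=2\|v\|^2$. Set $\epsilon=\gamma L\sqrt d$, $q=p/(p-2)$ and $c_p=1/\{36(q+1)\}$. The pair $(X,X')$ has law $m_\gamma\nu_\gamma$. Since $\nu_\gamma$ is symmetric,
\begin{equation}\label{eq:ratio}
\frac{\e^{-U(y)}q_\gamma(y,x)}{\e^{-U(x)}q_\gamma(x,y)}=\frac{m_\gamma(y,x)}{m_\gamma(x,y)}\in[\e^{-\zeta},\e^\zeta].
\end{equation}
Lemma~\ref{lem:girsanov}(ii) therefore gives
\begin{equation}\label{eq:accept}
\E[(1/\alpha-1)^q]^{1/q}+\nu_\gamma(|m_\gamma-1|^q)^{1/q}\lesssim q\epsilon .
\end{equation}

\emph{Upper bound.}
Write $X'=X-\gamma\nabla U(X)+\sqrt{2\gamma}Z$. For $h\in C_c^\infty$, the function $Q_\gamma h$ is bounded and Lipschitz. By Gaussian integration by parts, for almost every $x$,
\[
\nabla Q_\gamma h(x)=(2\gamma)^{-1/2}\{I-\gamma\nabla^2U(x)\}\,\E[Z\{h(X')-h(X)\}\mid X=x].
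\]
By \eqref{eq:split} with $S=Q_\gamma$, condition \eqref{eq:flow} holds for
\[
J=(2\gamma)^{-1/2}Z\cdot\{I-\gamma\nabla^2U(X)\}v(X)-f(X).
\]
Given $X$, the first term is a centred real Gaussian variable with variance at most $(1+\gamma L)^2|v(X)|^2/(2\gamma)$. Thus
\[
4\gamma\E[J^2]\le2(1+\gamma L)^2\|v\|^2+4\gamma\|f\|^2,\qquad
\gamma\E[|J|^p]^{2/p}\lesssim\|v\|_p^2+\gamma\|f\|_p^2 .
\]
Write $J^2/\alpha=J^2+J^2(1/\alpha-1)$. By \eqref{eq:thomson}, H\"older's inequality and \eqref{eq:accept},
\[
\gamma\sigma^2_{\infty,\gamma}(f)\le2\|v\|^2+C_p\{\epsilon\|v\|_p^2+\gamma\|f\|_p^2\}.
\]

\emph{Lower bound.}
Along the stationary diffusion,
\[
g(Y_\gamma)-g(Y_0)=-\int_0^\gamma f(Y_s)\dd s+\sqrt2\int_0^\gamma v(Y_s)\cdot\dd B_s .
\]
This holds for $g\in C_c^\infty$, and extends to $\Dom$ by passing to the limit in $L^2$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\nu_\gamma(|g(y)-g(x)|^p)^{2/p}\lesssim\gamma\|v\|_p^2+\gamma^2\|f\|_p^2 .
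\]
Using $\alpha\le1$, $\mathcal D_\gamma(g)^2\le2\gamma\|v\|^2$ and \eqref{eq:accept}, we get
\[
2\mathcal E_\gamma(g)\le\nu_\gamma\big(m_\gamma\{g(y)-g(x)\}^2\big)\le2\gamma\|v\|^2+C_p\gamma\epsilon\{\|v\|_p^2+\gamma\|f\|_p^2\}.
\]
The choice $h=g/\gamma$ in \eqref{eq:variational} gives
\begin{equation}\label{eq:test}
\gamma\sigma^2_{\infty,\gamma}(f)\ge4\|v\|^2-2\mathcal E_\gamma(g)/\gamma-\gamma\|f\|^2 .
\end{equation}
This completes the proof of \eqref{eq:mala}. The last assertion of the proposition follows from \eqref{eq:mala} with $g=\hat f$, Lemma~\ref{lem:grad} and $\gamma\le\CP\eta_\gamma$.
\end{proof}

\subsection{The RWM algorithm}\label{sec:rwm}

\begin{proof}[Proof of Proposition~\ref{prop:rwm}]
Assume that $\pi(f)=0$, and write $X'=X+W$ with $W=\sqrt{2\gamma}Z$. For $c$ small, \eqref{eq:gauss} and $\e^u-1\le u\e^u$ give
\begin{equation}\label{eq:small}
\E\big[(\e^{\gamma L|Z|^2}-1)^2\big]^{1/2}\lesssim\eta_\gamma^2 .
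\end{equation}

\emph{Lower bound.}
Since $U+L|\cdot|^2/2$ is convex, for $r\in[0,1]$ we have
\[
\e^{-U(x)}\wedge\e^{-U(x+w)}\le\e^{-U(x+rw)+L|w|^2/8}.
\]
For $h\in C_c^\infty$, we also have $\{h(x+w)-h(x)\}^2\le\int_0^1\{\nabla h(x+rw)\cdot w\}^2\dd r$. A translation in $x$ and \eqref{eq:small} yield
\[
\mathcal E_\gamma(h)\le\gamma\E\big[\{\nabla h(X)\cdot Z\}^2\e^{\gamma L|Z|^2/4}\big]\le\gamma(1+C\eta_\gamma^2)\|\nabla h\|^2 .
\]
Comparing \eqref{eq:var-diff} with \eqref{eq:variational}, we obtain in $[0,\infty]$
\[
\gamma\sigma^2_{\infty,\gamma}(f)+\gamma\|f\|^2\ge\sigma^2_\infty(f)/(1+C\eta_\gamma^2).
\]
Taking square roots gives the required lower bound.

\emph{Upper bound.}
Suppose first that $f=-\LL g$ with $g\in\Dom$. Set $v=\nabla g$ and $\Lambda=\eta_\gamma\|v\|+\sqrt\gamma\|f\|$. By \eqref{eq:hardy} and \eqref{eq:bochner},
\begin{equation}\label{eq:Lambda}
\sqrt\gamma\,\big\||\nabla U||v|\big\|\lesssim\Lambda .
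\end{equation}
Let $s(u)=2/(1+\e^u)$ and $Sh(x)=\E[s(\nabla U(x)\cdot W)h(x+W)]$. Since $s(u)+s(-u)=2$, $S$ is a Markov kernel. For $h\in C_c^\infty$, the function $Sh$ is bounded and locally Lipschitz, and $|\nabla Sh|/(1+|\nabla U|)$ is bounded. Hence $Sh\in H^1(\pi)$.

Differentiate the density of $S(x,\cdot)$ in $x$, and use $S1=1$. By \eqref{eq:split}, condition \eqref{eq:flow} holds for
\[
J=s(\vartheta)\Big\{\frac{v\cdot Z}{\sqrt{2\gamma}}-f\Big\}+s'(\vartheta)\,v\cdot\{\nabla^2U\,W-\nabla U\},\qquad\vartheta=\nabla U\cdot W,
\]
where $f$, $v$, $\nabla U$ and $\nabla^2U$ are evaluated at $X$.

By \Hyp{h:lip}, $1/\alpha\le\exp(\max(\vartheta,0)+\gamma L|Z|^2)$. For $u\ge0$ we have $s(u)^2\e^u\le1$. For $u<0$ we have $1\le s(u)\le\min(2,1+|u|/2)$. Since also $|s'|\le s$,
\[
\frac{s'(\vartheta)^2}\alpha\le\frac{s(\vartheta)^2}\alpha\le\min(4,1+2|\vartheta|)\,\e^{\gamma L|Z|^2}.
\]
Given $X$, the variables $v\cdot Z$, $\vartheta$ and $v\cdot\nabla^2U\,W$ are centred Gaussian. Their variances are at most $|v|^2$, $2\gamma|\nabla U|^2$ and $2\gamma L^2|v|^2$. By H\"older's inequality, \eqref{eq:small} and \eqref{eq:Lambda},
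\[
\E\big[s(\vartheta)^2(v\cdot Z)^2/\alpha\big]\le(1+C\eta_\gamma^2)\|v\|^2+C\sqrt\gamma\,\pi(|\nabla U||v|^2)\le(\|v\|+C\Lambda)^2 .
\]
Minkowski's inequality handles the remaining terms of $J$:
\begin{align*}
(2\gamma\E[J^2/\alpha])^{1/2}&\le\|v\|+C\Lambda+C\sqrt\gamma\big\{\|f\|+L\sqrt\gamma\|v\|+\big\||\nabla U||v|\big\|\big\}\\
&\le\|v\|+C\Lambda .
\end{align*}
Since $\sigma_\infty(f)=\sqrt2\|v\|$, \eqref{eq:thomson} gives
\begin{equation}\label{eq:rwm-up}
\sqrt\gamma\,\sigma_{\infty,\gamma}(f)\le(1+C\eta_\gamma)\sigma_\infty(f)+C\sqrt\gamma\|f\| .
\end{equation}

For a general centred $f$, apply \eqref{eq:rwm-up} to $f_\lambda=-\LL(\lambda-\LL)^{-1}f$, $\lambda>0$. The kernel of $\LL$ consists of the constants, so $f_\lambda\to f$ in $L^2(\pi)$ as $\lambda\downarrow0$. By the spectral theorem, $\sigma_\infty(f_\lambda)\le\sigma_\infty(f)$. By \eqref{eq:variational}, $\sigma_{\infty,\gamma}$ is lower semicontinuous on $L^2(\pi)$. Hence \eqref{eq:rwm-up} holds for $f$.
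\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In all three examples $\|\tilde f\|_4\lesssim1$, so it suffices to bound $\gamma\sigma^2_{\infty,\gamma}(f)-\sigma^2_\infty(f)$ below by $c\bar\eta_\gamma$. Subscripts on $x$, $X$, $X'$ and $Z$ now denote coordinates.

\paragraph{ULA.}
Take $U(x)=|x|^2/2$ and $f(x)=x_1\{1+d^{-1/2}\sum_{i\ge2}(x_i^2-1)\}$. The functions $x_1$ and $x_1(x_i^2-1)$ are eigenfunctions of $-\LL$ with eigenvalues $1$ and $3$. Hence $\sigma^2_\infty(f)=2+4(d-1)/(3d)$.

The invariant law of ULA is $\mathcal N(0,\varsigma I)$ with $\varsigma=2/(2-\gamma)$. Write
\[
f(x)=\beta x_1+d^{-1/2}x_1\sum_{i\ge2}(x_i^2-\varsigma),\qquad\beta=1+(d-1)(\varsigma-1)/\sqrt d .
\]
The two terms are orthogonal in $L^2(\pi_\gamma)$. They are eigenfunctions of $Q_\gamma$ with eigenvalues $r=1-\gamma$ and $r^3$. Therefore
\[
\gamma\sigma^2_{\infty,\gamma}(f)=2\beta^2+4\varsigma^2\,\frac{d-1}d\,\frac{1-r+r^2}{1+r+r^2}\ge2\beta^2+\frac{4(d-1)}{3d}.
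\]
The difference of the variances is at least $4(\beta-1)\ge\gamma\sqrt d$ for $d\ge2$.

For the function $x_1$, \eqref{eq:fejer} gives $\gamma\sigma^2_{n,\gamma}(x_1)-\sigma^2_\infty(x_1)=-2\varsigma r(1-r^n)/(n\gamma)$. The order $(n\gamma)^{-1}$ in Theorem~\ref{thm:main} is thus attained.

\medskip
In the other two examples, $f(x)=x_1$ and $\LL f=-f$, with $\sigma^2_\infty(f)=2$. Inequality \eqref{eq:test} holds for any $\pi$-reversible kernel and reads
\begin{equation}\label{eq:lower}
\gamma\sigma^2_{\infty,\gamma}(f)-2\ge2\{1-\mathcal E_\gamma(f)/\gamma\}-\gamma .
\end{equation}

\paragraph{MALA.}
Take $U(x)=x_1^2/2+\sum_{i\ge2}u(x_i)$ with $u(z)=z^2/2+(\gamma/2)\cos(z/\sqrt\gamma)$. The Hastings ratio is $\exp(-\sum_i\tau_i)$, where $\tau_i$ depends only on $(X_i,X_i')$. The $\tau_i$ are independent and $\E[\e^{-\tau_i}]=1$. For $i\ge2$,
\[
\tau_i=u(X_i')-u(X_i)-\tfrac12\{u'(X_i)+u'(X_i')\}(X_i'-X_i)+\tfrac\gamma4\{u'(X_i')^2-u'(X_i)^2\}.
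\]
With $\Theta=X_i/\sqrt\gamma$ and $\Omega=(X_i'-X_i)/\sqrt\gamma$, this becomes
\[
\tau_i/\gamma=\tfrac12\sin(\Theta+\Omega/2)\{\Omega\cos(\Omega/2)-2\sin(\Omega/2)\}+\tfrac14\{u'(X_i')^2-u'(X_i)^2\}.
\]
Let $\gamma\to0$. The law of $X_i$ tends to $\mathcal N(0,1)$ in total variation, so $\Theta$, viewed as an angle, tends in law to the uniform distribution. It is independent of $Z_i$. Both $\Omega-\sqrt2Z_i$ and the last term tend to zero in probability. Thus $(\e^{-\tau_i}-1)/\gamma$ converges in law to a variable that is not almost surely zero. By Fatou's lemma, $\E[(\e^{-\tau_i}-1)^2]\ge c\gamma^2$ for all small $\gamma$.

Let $\xi=\exp(-\sum_{i\ge2}\tau_i)-1$. Then $\E[\xi]=0$, and by independence
\[
\E[\xi^2]\ge(1+c\gamma^2)^{d-1}-1\ge c\gamma^2(d-1).
\]
By \eqref{eq:ratio} and Lemma~\ref{lem:girsanov}(ii) in dimension $d-1$, $\E[\xi^4]\lesssim\gamma^4d^2$. With $\xi_-=\max(-\xi,0)$, H\"older's inequality gives
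\[
2\E[\xi_-]=\E|\xi|\ge\E[\xi^2]^{3/2}/\E[\xi^4]^{1/2}\ge c\gamma\sqrt d .
\]
Now $\alpha\le\max(1,\e^{-\tau_1})(1-\xi_-)$. In dimension one, the same lemma gives $\E[(\e^{-\tau_1}-1)^2]\lesssim\gamma^2$. Also $\E[(X_1'-X_1)^2]=2\gamma+\gamma^2$. By independence and the Cauchy--Schwarz inequality,
\[
\mathcal E_\gamma(f)\le\tfrac12\E\big[(X_1'-X_1)^2\max(1,\e^{-\tau_1})\big](1-\E[\xi_-])\le\gamma(1+C\gamma)(1-c\gamma\sqrt d).
\]
The right-hand side of \eqref{eq:lower} is therefore at least $c\gamma\sqrt d-C\gamma$, which suffices for $d\ge d_0$.

\paragraph{RWM.}
Take $U(x)=|x|^2/2$. Given $Z$, the mean acceptance probability is the overlap of two unit-covariance Gaussian laws whose centres are $\sqrt{2\gamma}|Z|$ apart. Thus $\E[\alpha\mid Z]=2\Phi(-\sqrt{\gamma/2}\,|Z|)$, where $\Phi$ is the standard normal distribution function. By symmetry of the coordinates,
\[
1-\mathcal E_\gamma(f)/\gamma=d^{-1}\E\big[|Z|^2\{1-2\Phi(-\sqrt{\gamma/2}\,|Z|)\}\big].
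\]
For $d\ge16$, the event $|Z|^2\ge d/2$ has probability at least $1/2$. If $\gamma d\le1$, the term in braces is at least $c\sqrt{\gamma d}$ on this event. The right-hand side of \eqref{eq:lower} is then at least $c\sqrt{\gamma d}-\gamma$. Since $\gamma\le\sqrt{\gamma d}/d$, this suffices for $d\ge d_0$. \qed

\end{document}
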